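# CROSS-VALIDATION, UNDERSMOOTHING, AND THE NUMBER OF BOOTSTRAP CORRECTIONS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Cross-Validation and Undersmoothing

## SUMMARY

We ask which kernel density estimators can be tuned by least squares cross-validation and then plugged into smooth functionals without losing $\sqrt n$-consistency. We answer this for kernels on $\mathbb R^r$ whose Fourier transform is nonnegative, integrable and radially nonincreasing, and for linear functionals whose influence function has more than $r/2$ square integrable derivatives. The plug-in estimator is $\sqrt n$-consistent for all densities and all such functionals if and only if a bounded number of extra degrees of freedom always halves the bias at a fixed frequency. Kernels of finite order fail this test, as do some of infinite order, and twicing never changes the outcome. The estimator is always efficient if and only if, in addition, that bias is never zero, which excludes the idempotent kernel. For the normal kernel with a bootstrap correction of order $L$ we find the exact order of the worst case mean-square error, uniformly in $n$ and $L$. The parametric rate sets in at $L\approx(r/4)\ln n/\ln\ln n$. If $L$ is cross-validated instead of the bandwidth, the normal kernel gives efficiency for every density.

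*Key words and phrases.* Cross-validation, undersmoothing, twicing, boosting, plug-in estimation, $\sqrt n$-consistency.

## 1. Introduction

It would be convenient to choose a density estimator by cross-validation and use that same estimator for every functional of interest. The obstacle is that a bandwidth suited to the density usually leaves a bias larger than $1/\sqrt n$. Newey, Hsieh and Robins (1998) described two kinds of density estimator that avoid undersmoothing. One applies a bootstrap smoothing correction, which replaces a kernel by its twicing kernel and can be repeated. The other is idempotent, so that the correction leaves it unchanged.

Their results concern a nonrandom amount of smoothing, optimal for densities with a stated number of derivatives. Cross-validation responds to the density at hand, and when a kernel has less bias it spends the gain on a larger bandwidth. This raises two questions. Which kernels still need no undersmoothing after cross-validation has adapted to them? How many bootstrap corrections does it take to produce such a kernel?

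We consider kernels with nonnegative, integrable, radially nonincreasing Fourier transforms, and influence functions in a Sobolev space of order above $r/2$. In this setting the answers depend on one quantity, the number of degrees of freedom that must be added to halve the bias at a fixed frequency. We bound the worst case mean-square error of the plug-in estimator above and below in terms of this quantity. Its boundedness turns out to be necessary and sufficient for $\sqrt n$-consistency at all densities and functionals. When it is unbounded, $\sqrt n$-consistency fails at a single infinitely differentiable density and influence function.

The condition is stronger than infinite order and weaker than idempotence. No fixed number of corrections can bring it about. For the normal kernel, the number needed for a worst case mean-square error of order $1/n$ grows like $(r/4)\ln n/\ln\ln n$. There is also a simple alternative. If the bandwidth of a normal kernel is held fixed and the number of corrections is cross-validated, the plug-in estimator is asymptotically equivalent to the sample average of the influence function, with no condition on the density.

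Several lines of earlier work are close. Goldstein and Messer (1992), Bickel and Ritov (2003), Newey, Hsieh and Robins (2004), and Giné and Nickl (2008) give plug-in results for prescribed amounts of smoothing. It is well understood that an ordinary kernel at its own optimal bandwidth leaves too much bias; see Hjort and Walker (2001). Giné and Nickl (2010) estimate a density adaptively and its distribution function efficiently, using a rule of Lepski type. Qiu, Luedtke and Carone (2021) point out the lack of guarantees for cross-validated sieves, and give one for a data-adaptive series under an approximation condition on the influence function. García Meixide et al. (2026) obtain efficient plug-in estimators under conditions on a penalty or constraint. Chacón, Montanero and Nogales (2007) characterize kernels for a different property, a parametric rate for the density itself.

Repeated correction is $L_2$ boosting, whose adaptivity was shown by Bühlmann and Yu (2003), and cross-validation of kernel order goes back to Hall and Marron (1988). Our proofs use the Fourier form of the criterion, as in Stone (1984), and the ordering of the smoothers, as in the oracle inequalities of Kneip (1994) and Dalelane (2005). What we add is the classification of kernels, the two-sided risk bounds, and the consequences of repeated correction for cross-validated plug-in estimators.

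Section Two gives the risk bounds and Section Three the classification. Section Four treats repeated correction, Section Five extends the efficiency results to nonlinear functionals, and Section Six notes what remains open. Proofs are in the Appendix.

## 2. The Cost of Not Undersmoothing

Let $z_1,\dots,z_n$, $n\ge3$, be i.i.d. with density $f_0$ on $\mathbb R^r$. Write $g^\dagger(\xi)=\int g(z)e^{-2\pi i\xi'z}dz$, $\phi=f_0^\dagger$, and $\phi_n(\xi)=n^{-1}\sum_je^{-2\pi i\xi'z_j}$. We measure the size of a frequency $\xi$ by $v=v(\xi)$, the volume of the ball of radius $|\xi|$. Thus $\int\psi(v(\xi))d\xi=\int_0^\infty\psi(v)dv$. The Sobolev norm of order $t$ is given by
$$\|\delta\|_t^2=\int(1+v)^{2t/r}|\delta^\dagger|^2d\xi .$$
Fix $t>r/2$. Until Section Five the functional is $\mu_0=\int\delta f_0$, where $\|\delta\|_t<\infty$, and we use the continuous version of $\delta$.

**Assumption 1:** $K^\dagger(\xi)=\kappa(v(\xi))$, where $\kappa:(0,\infty)\to[0,1]$ is nonincreasing and integrable and $\kappa(0+)=1$.

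This covers the normal kernel and the idempotent kernel, whose transform is the indicator of a ball. It is preserved by twicing, which replaces $1-\kappa$ by $(1-\kappa)^2$.

Since the bandwidth $h$ will be chosen freely, we rescale so that $K(0)=\int_0^\infty\kappa=1$. We call $\tau=h^{-r}$ the degrees of freedom. The kernel estimator $\hat f_\tau$ has transform $w_\tau\phi_n$, where $w_\tau=\kappa(v/\tau)$. The criterion of Rudemo (1982) and Bowman (1984) is
$$CV(\tau)=\int\hat f_\tau(z)^2dz-\frac2n\sum_{i=1}^n\hat f_{\tau,-i}(z_i),\tag{2.1}$$
where $\hat f_{\tau,-i}$ omits observation $i$. Let $\hat\tau$ be its smallest global minimizer over $(0,\infty)$. This exists whenever the observations are distinct (Lemma A.1). Put
$$\hat f=\hat f_{\hat\tau},\qquad\hat\mu=\int\delta\hat f,\qquad\bar\mu=\frac1n\sum_{i=1}^n\delta(z_i).$$
We call $\hat\mu$ *efficient* if $\sqrt n(\hat\mu-\bar\mu)\xrightarrow{p}0$. Two measures of its accuracy will be used,
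$$\Delta_n=\sup_{\|\delta\|_t\le1}|\hat\mu-\bar\mu|,\qquad\mathcal R_n(K)=\sup_{f_0}\ \sup_{\|\delta\|_t\le1}nE[(\hat\mu-\mu_0)^2],$$
where $f_0$ ranges over all densities.

Define the *bias profile* $b(x)=1-\kappa(1/x)$, with $b(0)=1$. It is the fraction of the signal that is lost at frequency $v=1$ when $x$ degrees of freedom are used. At a general frequency the fraction lost is $\rho_\tau=1-w_\tau=b(\tau/v)$.

A rough calculation shows what to expect. For a signal concentrated near one frequency, cross-validation minimizes something like $nb(x)^2+x$. Suppose that $M$ more degrees of freedom would halve $b(x)$. At the minimum this step is not worth taking, so $nb(x)^2$ is at most of order $M$. The bias that remains is therefore governed by how long $b$ can go without halving.

Accordingly, call $[x,x+M]\subset[0,\infty)$ a *plateau* if $b(x+M)>b(x)/2$. Every subinterval of a plateau is a plateau. Let
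$$\Omega(m)=\sup\{M:\ \text{some plateau }[x,x+M]\text{ has }m\,b(x)^2\ge M\}.\tag{2.2}$$

**Theorem 2.1:** *If Assumption 1 is satisfied then $n\Delta_n^2\le C\,\Omega(n)$ for every sample of distinct points, and*
$$c\,\Omega\big(n/(3\ln n)^r\big)\le\mathcal R_n(K)\le C\,\Omega(n).$$
*Here $C$ depends only on $r$ and $t$, and $c>0$ depends only on $r$, $t$ and a positive lower bound for $\int K^2/K(0)$.*

The bound on $\Delta_n$ is an algebraic consequence of minimizing (2.1). It uses neither independence nor any property of $f_0$. The lower bound uses only densities that are bounded by one and have transforms supported in $\{v\le1\}$.

Table One gives examples. In its first row $b(x)\sim cx^{-p/r}$, and the longest plateau starting at a large $x$ has length of order $x$. In its second row $b(x)=\exp(-cx^{a/r})$ for large $x$, and that length is of order $x^{1-a/r}$.

**Table One: Growth of $\Omega(n)$**

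| $1-K^\dagger(\xi)$ near the origin | Order of $\Omega(n)$ |
|---|---|
| asymptotic to $c\lvert\xi\rvert^p$ (order $p$) | $n^{r/(2p+r)}$ |
| $\exp(-c\lvert\xi\rvert^{-a})$, $0<a<r$ | $(\ln n)^{r/a-1}$ |
| $\exp(-c\lvert\xi\rvert^{-a})$, $a\ge r$ | $1$ |
| zero | $1$ |

In the last three rows the two bounds of Theorem 2.1 have the same order. In the first they differ by a logarithmic factor, which Section Four removes for corrected normal kernels.

## 3. Kernels That Need No Undersmoothing

The function $\Omega$ is bounded exactly when the following *halving condition* holds:
$$\text{there is }M<\infty\text{ such that }b(x+M)\le b(x)/2\text{ for all }x\ge0.\tag{3.1}$$
The worst case in Theorem 2.1 may change with $n$. The next result shows that (3.1) remains necessary when the density and the functional are fixed and very smooth.

**Theorem 3.1:** *If Assumption 1 is satisfied then the following are equivalent.*

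*(i) Condition (3.1) holds.*

*(ii) $\sup_n\mathcal R_n(K)<\infty$.*

*(iii) $\hat\mu-\mu_0=O_p(n^{-1/2})$ for every density $f_0$ and every $\delta$ that both have finite Sobolev norms of all orders.*

The kernels in the two middle rows of Table One all have infinite order, in that $1-K^\dagger$ vanishes at the origin faster than any power. Among them the dividing line is $a=r$. Thus a profile $\exp(-|\xi|^{-a})$ that is adequate in low dimensions is inadequate in high ones.

Up to a change of scale, twicing replaces $b$ by $b^2$, and higher order corrections replace it by $b^L$. For fixed $L$, the profile $b^L$ satisfies (3.1) if and only if $b$ does. *No fixed number of corrections turns a kernel that fails Theorem 3.1 into one that passes.* This is consistent with Newey, Hsieh and Robins (1998), whose bandwidth does not adapt to the extra smoothness that the corrected kernel can exploit.

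Efficiency requires one further condition.

**Theorem 3.2:** *If Assumption 1 is satisfied then $\hat\mu$ is efficient for every density and every $\delta$ with $\|\delta\|_t<\infty$ if and only if (3.1) holds and $K^\dagger(\xi)<1$ for all $\xi\ne0$.*

The bias must therefore fall geometrically without ever reaching zero. The idempotent kernel fails the second requirement. If $\phi$ has bounded support, that kernel is unbiased at a fixed bandwidth, and cross-validation has no reason to let the bandwidth shrink. High frequency functionals are then estimated by zero with probability bounded away from zero. This is superefficiency, and it invalidates the usual normal approximation.

## 4. Repeated Bootstrap Correction

Let $\mathcal C$ be convolution with $K$ and $\hat P$ the empirical distribution. The correction of order $L$ proposed by Newey, Hsieh and Robins (1998) is $[I-(I-\mathcal C)^L]\hat P$. It is a kernel estimator whose kernel $K_L$ has transform
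$$K_L^\dagger=1-(1-K^\dagger)^L.\tag{4.1}$$
Thus $K_1=K$, and $K_2$ is the twicing kernel. There are now two tuning parameters, and it matters which one is cross-validated.

### 4.1 Cross-Validating the Bandwidth

The constants in Theorem 2.1 are uniform enough to allow $L$ to grow with $n$.

**Theorem 4.1:** *If $K$ is the normal kernel then there are $c,C>0$, depending only on $r$ and $t$, such that for all $n\ge3$ and $L\ge1$,*
$$c\le\frac{\mathcal R_n(K_L)}{1+L^{-1}[\ln(L+1)]^{r/2}\,n^{r/(4L+r)}}\le C.$$
*In particular, for $L_n=\lceil a\ln n/\ln\ln n\rceil$ with $a>0$, the sequence $\mathcal R_n(K_{L_n})$ is bounded if and only if $a>r/4$.*

For fixed $L$ the worst case mean-square error has order $n^{-4L/(4L+r)}$. This is the usual rate for the density itself with a kernel of order $2L$. Just above the threshold, a kernel of finite order has removed so much bias that its long plateaus occur only at bias levels too small to matter at sample size $n$.

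### 4.2 Cross-Validating the Number of Corrections

Now fix any bandwidth and absorb it into $K$, dropping the normalization $K(0)=1$. Let $\tau=L$ range over the positive integers, with $w_L=K_L^\dagger$ and $\rho_L=(1-K^\dagger)^L$. Choose $\hat L$ as the smallest global minimizer of (2.1), and define $\hat f$, $\hat\mu$ and $\Delta_n$ accordingly.

**Assumption 2:** $\kappa$ is continuous, $0<\kappa(v)<1$ for $v>0$, and there is $C$ such that $\int_V^\infty\kappa\le CV\kappa(V)$ for all $V\ge1$.

The normal kernel satisfies this in every dimension. The useful feature of the family is that $\rho_{L+m}=\rho_L\rho_m$. At a given frequency, the number of further corrections needed to halve the bias does not depend on how many have been made. Their cost in degrees of freedom is $\int\rho_Lw_m$, which is bounded and tends to zero as $L$ grows.

**Theorem 4.2:** *If Assumptions 1 and 2 are satisfied and $L$ is cross-validated, then $n\Delta_n^2\le C$ for every sample of distinct points, where $C$ depends only on $K$ and $t$. Also, $n\Delta_n^2\to0$ along every sequence of distinct points whose empirical distributions converge weakly to a probability distribution. In particular, $\hat\mu$ is efficient for every density and every $\delta$ with $\|\delta\|_t<\infty$.*

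Because the statement concerns individual sequences, it also gives $\sqrt n(\hat\mu-\bar\mu)\to0$ almost surely for any stationary ergodic data without ties.

## 5. Nonlinear Functionals

For a nonlinear functional we must also know that cross-validation estimates the density well enough to control the linearization error.

**Theorem 5.1:** *Suppose that Assumption 1 is satisfied, and that either the bandwidth is cross-validated and the two kernel conditions of Theorem 3.2 hold, or $L$ is cross-validated and Assumption 2 holds. If $f_0$ is bounded and $\|f_0\|_s<\infty$ for some $s>0$, then*
$$\int(\hat f-f_0)^2=o_p(n^{-2s/(2s+r)}).$$
*Suppose also that $s\ge r/2$, that $\|\delta\|_t<\infty$, and that*
$$\Big|\mu(f)-\mu(f_0)-\int\delta\,(f-f_0)\Big|\le C\int(f-f_0)^2$$
*for all $f$ in an $L_2$ neighborhood of $f_0$. Then*
$$\sqrt n[\mu(\hat f)-\mu(f_0)]=n^{-1/2}\sum_{i=1}^n\{\delta(z_i)-E[\delta(z)]\}+o_p(1).$$

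For the average density $\mu(f)=\int f^2$ we have $\delta=2f_0$, and all the conditions on $f_0$ and $\mu$ hold if $\|f_0\|_s<\infty$ for some $s>r/2$. Neither $s$ nor the functional is used in constructing $\hat f$.

## 6. Conclusion

For the kernels of Assumption 1, the need to undersmooth a cross-validated estimator is decided by the cost of halving the bias. A fixed number of bootstrap corrections cannot make that cost bounded. With a normal kernel, a slowly growing number restores the parametric rate, and cross-validating the number gives efficiency.

Our necessity results allow densities and influence functions with slowly decaying tails. A weaker kernel condition may suffice for narrower classes, such as influence functions with compact support. We have also not treated kernels with oscillating transforms, such as the Epanechnikov kernel, or regression with a random design.

## Appendix: Proofs of Theorems

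The constants $c$ and $C$ may change from line to line. A *family* is either the bandwidth family of Section Two or, under Assumption 2, the family of Section 4.2. In both, $w_\tau$ takes values in $[0,1]$, is nondecreasing in $\tau$, and is nonincreasing in $v$. Define
$$N(\tau)=\int w_\tau,\qquad\lambda=\inf_\tau\frac{\int w_\tau^2}{N(\tau)},\qquad B_f(\tau)=\int\rho_\tau^2|f^\dagger|^2,\qquad Q_n(V)=\int_{v\le V}\rho_{\hat\tau}^2|\phi_n|^2,$$
and write $B=B_{f_0}$. For the bandwidth family, $N(\tau)=\tau$ and $\lambda=\int K^2/K(0)$.

Fourier inversion and Parseval's identity give
$$\bar\mu-\hat\mu=\int\overline{\delta^\dagger}\rho_{\hat\tau}\phi_n,\qquad\mu_0-\hat\mu=\int\overline{\delta^\dagger}\rho_{\hat\tau}\phi-\int\overline{\delta^\dagger}w_{\hat\tau}(\phi_n-\phi).\tag{A.1}$$
Let $A_0=\{v\le1\}$ and $A_j=\{2^{j-1}<v\le2^j\}$. By Cauchy-Schwarz and summation over the $A_j$,
$$\Delta_n^2\le C\sum_{j\ge0}2^{-2jt/r}Q_n(2^j).\tag{A.2}$$
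Let $Z_n^2=\int(1+v)^{-2t/r}|\phi_n-\phi|^2$. Since $E|\phi_n-\phi|^2\le1/n$ and $2t>r$,
$$\int|\delta^\dagger||\phi_n-\phi|\le\|\delta\|_tZ_n,\qquad E[Z_n^2]\le C/n.\tag{A.3}$$
Finally, put
$$U(\xi)=\frac{n|\phi_n|^2-1}{n-1}=\frac1{n(n-1)}\sum_{i\ne j}\cos2\pi\xi'(z_i-z_j),$$
$$G_\tau=2w_\tau-(1-n^{-1})w_\tau^2=1-\rho_\tau^2+w_\tau^2/n.$$
Then $G_\tau$ is an increasing function of $w_\tau$, with slope at most $2$, and $w_\tau\le G_\tau\le3/2$. The criterion is
$$CV(\tau)=\int w_\tau^2|\phi_n|^2-2\int w_\tau U=\frac1n\int w_\tau^2-\int G_\tau U.\tag{A.4}$$

**Lemma A.1:** *For either family $\lambda>0$, and $CV$ attains its minimum if the observations are distinct.*

Proof: The first claim needs proof only for the family indexed by $L$. If $L\ge1/\kappa(1)$, choose $V\ge1$ with $\kappa(V)=1/L$. Then $w_L\ge1/2$ on $\{v\le V\}$, and $w_L\le L\kappa$ everywhere. By Assumption 2,
$$V/4\le\int w_L^2\le N(L)\le CV.\tag{A.5}$$
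Only finitely many $L$ remain, so $\lambda>0$.

Fix a sample of distinct points and $\epsilon>0$. By the Riemann-Lebesgue lemma, $|\int_SU|\le\epsilon\,\mathrm{vol}(S)+C_\epsilon$ for all balls $S$ centered at zero. The level sets of $G_\tau$ are such balls. Integrating over levels gives $|\int G_\tau U|\le2\epsilon N(\tau)+2C_\epsilon$. Take $2\epsilon<\lambda/n$. Since $N(\tau)\to\infty$, (A.4) shows that $CV(\tau)\to\infty$ as $\tau\to\infty$. This settles the integer case. For the bandwidth family, $CV$ is continuous, and $CV(\tau)/\tau\to\lambda-2<0$ as $\tau\to0$ by dominated convergence. Its infimum is thus negative and is attained. QED.

**Lemma A.2:** *For every $\tau\ge\hat\tau$ in the family,*
$$\int_{\{\rho_\tau\le\rho_{\hat\tau}/2\}}\rho_{\hat\tau}^2|\phi_n|^2\le\frac4n[N(\tau)-N(\hat\tau)].$$

Proof: The first expression in (A.4) gives
$$0\le CV(\tau)-CV(\hat\tau)=-\int(\rho_{\hat\tau}^2-\rho_\tau^2)|\phi_n|^2+\frac2{n-1}\int(w_\tau-w_{\hat\tau})(1-|\phi_n|^2).$$
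The difference $\rho_{\hat\tau}^2-\rho_\tau^2$ is nonnegative everywhere and is at least $3\rho_{\hat\tau}^2/4$ on the stated set. Also, $8/[3(n-1)]\le4/n$ for $n\ge3$. QED.

The next lemma limits how far cross-validation can go in the other direction.

**Lemma A.3:** *Suppose $f_0\le D$. For any $\tau_0$ in the family, $0<\eta\le1$ and $y>0$, with probability at least $1-C_\eta D/y$, either $\hat\tau\le\tau_0$ or*
$$\int(w_{\hat\tau}^2-w_{\tau_0}^2)\le2nB(\tau_0)+\eta[N(\hat\tau)-N(\tau_0)]+2y+2D.$$
*The constant $C_\eta$ depends only on $\eta$.*

Proof: For real $\tau\ge\tau_0$, allowing noninteger $L$ in (4.1), let
$$H_\tau=G_\tau-G_{\tau_0},\qquad T(\tau)=n\int H_\tau\Big(U+\frac1{n-1}\Big).$$
Because $U\ge-1/(n-1)$, the process $T$ is nonnegative and nondecreasing. Its mean is
$$\bar T(\tau)=n\int H_\tau|\phi|^2+\frac n{n-1}\int H_\tau,$$
which rises continuously from zero to infinity.

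The integral $\int H_\tau U$ is a U-statistic with kernel $k(z_1-z_2)$, where $k^\dagger=H_\tau$. By Parseval's identity,
$$E[(k*f_0)(z_1)^2]\le D\int H_\tau^2|\phi|^2,\qquad E[k(z_1-z_2)^2]\le D\int H_\tau^2.$$
The variance of the U-statistic is at most $4/n$ times the first expectation plus $2/[n(n-1)]$ times the second (Serfling, 1980). As $0\le H_\tau\le3/2$, we obtain $\mathrm{Var}(T(\tau))\le6D\bar T(\tau)$.

Define $\alpha>0$ by $(1+\alpha)^2=1+\eta/4$. For $j\ge0$ choose $\tau^{(j)}$ with $\bar T(\tau^{(j)})=y_j=y(1+\alpha)^j$. By Chebyshev's inequality, $T(\tau^{(j)})\le(1+\alpha)y_j$ for all $j$, except on an event of probability at most $\sum_j6D/(\alpha^2y_j)=C_\eta D/y$. Off this event, compare any $\tau$ with the first $\tau^{(j)}$ for which $y_j>\bar T(\tau)$. Monotonicity gives
$$T(\tau)\le(1+\eta/4)(\bar T(\tau)+y)\quad\text{for all }\tau\ge\tau_0.$$
If $\hat\tau>\tau_0$, then $CV(\hat\tau)\le CV(\tau_0)$ and (A.4) imply
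$$\int(w_{\hat\tau}^2-w_{\tau_0}^2)\le T(\hat\tau)-\frac n{n-1}\int H_{\hat\tau}\le2n\int H_{\hat\tau}|\phi|^2+\frac\eta2\int H_{\hat\tau}+2y.$$
The result follows from $H_{\hat\tau}\le\rho_{\tau_0}^2+1/n$, $H_{\hat\tau}\le2(w_{\hat\tau}-w_{\tau_0})$, and $\int|\phi|^2\le D$. QED.

**Lemma A.4:** *For the bandwidth family put $\epsilon=\lambda/12$. If $f_0\le D$ and $nB(\tau_0)\le\epsilon M$, then $\hat\tau\le\tau_0+M$ with probability at least $1-CD/M$, where $C$ depends only on a lower bound for $\lambda$. If also $\phi\ge0$ and $\delta^\dagger\ge0$, then on that event*
$$\mu_0-\hat\mu\ge\int\delta^\dagger\rho_{\tau_0+M}\,\phi-\|\delta\|_tZ_n.$$

Proof: Taking $C\ge1/\epsilon$, we may assume $D\le\epsilon M$. Lemma A.3 with $\eta=\lambda/2$ and $y=\epsilon M$ gives $(\lambda/2)(\hat\tau-\tau_0)\le6\epsilon M$, which is the first claim. The second follows from (A.1), (A.3), and $\rho_{\hat\tau}\ge\rho_{\tau_0+M}$. QED.

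The lower bounds use the following densities. Let $\mathcal D(V)$ be the set of densities whose transforms are nonnegative and supported in $\{v\le V\}$. Its members are even and bounded by $V$. Fix a density $g$ whose transform is positive for $|\xi|<1$ and zero elsewhere. One choice is $g^\dagger=\psi*\psi/\int\psi^2$, with $\psi$ smooth, even, positive for $|\xi|<1/2$, and zero elsewhere.

For $|\xi_0|\ge2/\sigma$, the function
$$g_{\sigma,\xi_0}(z)=\sigma^{-r}g(z/\sigma)(1+\cos2\pi\xi_0'z)$$
is a density. Its transform is nonnegative and consists of three disjoint bumps of radius $1/\sigma$, centered at $0$ and $\pm\xi_0$. The square of the transform has integral $\gamma_\sigma=\sigma^{-r}\int g^2/2$ over the two outer bumps together, and $2\gamma_\sigma$ over the central one.

**Lemma A.5:** *We have $\mathcal R_n(K)\ge c$. If $[x,x+M]$ is a plateau and $nb(x)^2\ge M(1+x/M)^r$, then $\mathcal R_n(K)\ge cM$. The constant is as in Theorem 2.1.*

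Proof: The first claim is the standard two-point bound, valid for any estimator. Take two densities under which a fixed $\delta$ has different means, and compare their mixtures with weights $1/2$ and $1/2+1/(4\sqrt n)$. We may therefore assume that $M$ exceeds a large constant.

Put
$$\tau_0=x+M/4,\qquad S=\{\tau_0/(x+M/2)\le v\le1\}.$$
On $\{v\le1\}$ we have $\rho_{\tau_0}\le b(x)$. On $S$ we have $v\ge1/2$, so $(\tau_0+M/4)/v\le x+M$ and $\rho_{\tau_0+M/4}>b(x)/2$. The radial thickness of $S$ is at least $c/(1+x/M)$. Hence for $\sigma\ge C(1+x/M)$ there is a density $f_0=g_{\sigma,\xi_0}\in\mathcal D(1)$ whose outer bumps lie in $S$ and whose central bump misses $S$.

Choose $\sigma$ to solve $3n\gamma_\sigma b(x)^2=\epsilon'M$. By hypothesis, $\sigma\ge C(1+x/M)$ if the constant $\epsilon'\le\epsilon/4$ is small enough. Then $nB(\tau_0)\le\epsilon M/4$. Let $\delta^\dagger=2^{-t/r}\gamma_\sigma^{-1/2}\phi1_S$, so that $\|\delta\|_t\le1$. Lemma A.4, applied with $M/4$, shows that with probability at least $1-C/M$,
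$$\sqrt n(\mu_0-\hat\mu)\ge2^{-t/r-1}\sqrt{n\gamma_\sigma}\,b(x)-\sqrt nZ_n=c\sqrt M-\sqrt nZ_n.$$
By (A.3) and Markov's inequality, this exceeds $c\sqrt M/2$ with probability at least one half when $M$ is large. QED.

**Proof of Theorem 2.1:** Since $\kappa(v)\le1/v$, we have $b(x)\ge1-x$, and so $1/2\le\Omega(n)\le n$. Put $M=2\Omega(n)$. For each $x$, either $b(x+M)\le b(x)/2$ or $b(x)^2<M/n$.

Let $\tau=\hat\tau+MV$. If $v\le V$ then $\tau/v\ge\hat\tau/v+M$. At each such frequency, therefore, either $\rho_\tau\le\rho_{\hat\tau}/2$ or $\rho_{\hat\tau}^2<M/n$. Lemma A.2 and $|\phi_n|\le1$ give
$$Q_n(V)\le5MV/n=10\,\Omega(n)V/n.\tag{A.6}$$
Now (A.2) bounds $\Delta_n$. The upper bound on $\mathcal R_n$ follows from $|\hat\mu-\mu_0|\le\|\delta\|_t(\Delta_n+Z_n)$.

For the lower bound let $m=n/(3\ln n)^r$. By the first claim of Lemma A.5 we may assume $\Omega(m)>1$. Take a plateau $[x,x+M]$ with $mb(x)^2\ge M\ge1$. If some interval $[jM,(j+1)M]$, with $j\ge0$ an integer and $jM\le x$, is a plateau, replace $x$ by the least such $jM$. This preserves $mb(x)^2\ge M$. No such interval inside $[0,x]$ is now a plateau, so
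$$n^{-1/2}\le b(x)\le2^{-\lfloor x/M\rfloor}.$$
It follows that $1+x/M\le2+\frac12\log_2n\le3\ln n$, and hence $nb(x)^2\ge M(1+x/M)^r$. Apply Lemma A.5 and take the supremum over $M$. QED.

To obtain failure at a fixed density, we need to produce a long plateau of $B_f$ by a small change in $f$.

**Lemma A.6:** *Suppose (3.1) fails. For any $f_*\in\mathcal D(V)$, $0<p<1$ and $M>0$, there are $f_1\in\mathcal D(4V)$ and $\tau>0$ such that $f=(1-p)f_*+pf_1$ satisfies*
$$B_f(\tau+M)\ge B_f(\tau)/8>0.$$

Proof: If $b$ vanished anywhere then (3.1) would hold, so $b>0$ and $B_f>0$. By a change of scale we may take $V=1$. Suppose, to the contrary, that $B_f(\tau+M)<B_f(\tau)/8$ for all $f_1\in\mathcal D(4)$ and all $\tau>0$.

First let $f_1$ be the dilation of $g$ whose transform is positive exactly on $\{v<4\}$. Then
$$c\,b(\tau/3)^2\le B_f(\tau)\le4b(\tau/4)^2.$$
With $j=\lfloor2x/M\rfloor$ we obtain, for every $x>0$,
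$$c\,b(2x)^2\le B_f(4x+jM)\le8^{-j}B_f(4x)\le4\cdot8^{-j}b(x)^2.\tag{A.7}$$
Thus $b(2x)/b(x)$ is exponentially small in $x$.

There are arbitrarily long plateaus, and hence plateaus $[x,x+M+1]$ with $x$ arbitrarily large. For such an $x$ let $S=\{2x/(x+1)\le v\le2\}$. Now take $f_1=g_{\sigma,\xi_0}$ with $\sigma=Cx$, outer bumps in $S$, and central bump in $\{v\le1\}$. Put $\tau=2x$ and $\gamma=p^2\gamma_\sigma$, which has order $x^{-r}$. On $S$, both $\tau/v$ and $(\tau+M)/v$ lie in $[x,x+M+1]$. Therefore
$$B_f(\tau+M)\ge\gamma b(x)^2/4,\qquad B_f(\tau)\le\gamma b(x)^2+b(2x)^2\le2\gamma b(x)^2,$$
where the last inequality holds for large $x$ by (A.7). This is a contradiction. QED.

**Proof of Theorem 3.1:** By Theorem 2.1, (i) implies (ii), and clearly (ii) implies (iii). Suppose that (i) fails. With $\epsilon$ from Lemma A.4, put
$$V_j=4^j,\qquad D=1+\sum_{j\ge1}V_je^{-V_j},\qquad M_j=3Dj^2e^{2V_j}/\epsilon.$$
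Start from any $f^{(0)}\in\mathcal D(1)$ and $p_1=e^{-V_1}$. At stage $j$, Lemma A.6 supplies $f_j\in\mathcal D(V_j)$ and $\tau_j$ such that
$$f^{(j)}=(1-p_j)f^{(j-1)}+p_jf_j,\qquad B_j(\tau_j+M_j)\ge B_j(\tau_j)/8,$$
where $B_j=B_{f^{(j)}}$. Then set
$$n_j=\lfloor\epsilon M_j/B_j(\tau_j)\rfloor,\qquad p_{j+1}=\min\{e^{-V_{j+1}},\ p_j/2,\ 1/(jn_j)\}.$$
Both $f^{(j)}$ and $B_j$ are bounded by $D$. Thus $n_j\ge3j^2$ and $n_jB_j(\tau_j+M_j)\ge\epsilon M_j/16$.

The function $u_j=\rho_{\tau_j+M_j}f^{(j)\dagger}/B_j(\tau_j+M_j)^{1/2}$ is nonnegative and even, has unit $L_2$ norm, and is supported in $\{v\le V_j\}$. So $\delta^\dagger=\sum_je^{-V_j}u_j$ defines a real, bounded $\delta$ with finite Sobolev norms of all orders. Consider a sample of size $n_j$ from $f^{(j)}$. By Lemma A.4, with probability tending to one,
$$\sqrt{n_j}\Big(\int\delta f^{(j)}-\hat\mu\Big)\ge e^{-V_j}[n_jB_j(\tau_j+M_j)]^{1/2}-O_p(1)\ge j/4-O_p(1).\tag{A.8}$$

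The $f^{(j)}$ converge in $L_1$ to a density $f_0$, with $\int|f_0-f^{(j)}|\le4/(jn_j)$. Its transform lies between zero and $1(v\le1)+\sum_je^{-V_j}1(v\le V_j)$, so all its Sobolev norms are finite. The laws of samples of size $n_j$ from $f_0$ and from $f^{(j)}$ differ by at most $2/j$ in total variation. Also, $\sqrt{n_j}\int\delta(f_0-f^{(j)})\to0$. Hence (A.8) gives $\sqrt{n_j}(\mu_0-\hat\mu)\to\infty$ in probability under $f_0$, and (iii) fails. QED.

**Proof of Theorem 3.2:** Suppose that (3.1) holds and $b>0$. By (A.6), $Q_n(V)\le CV/n$. With probability one, $\phi_n\to\phi$ pointwise. If $\hat\tau\le\tau$ along a subsequence, then along that subsequence
$$Q_n(1)\ge\int_{v\le1}\rho_\tau^2|\phi_n|^2\to\int_{v\le1}\rho_\tau^2|\phi|^2>0,\tag{A.9}$$
which is impossible. Thus $\hat\tau\to\infty$.

Let $V_*=\sup\{v(\xi):\phi(\xi)\ne0\}$, which may be infinite. Given $V<V_*$, choose $V<V_1<V_2$ with $\int_{V_1\le v\le V_2}|\phi|^2>0$. On this shell $\rho_{\hat\tau}\ge b(\hat\tau/V_1)$, so $\sqrt n\,b(\hat\tau/V_1)$ is bounded. Since $\hat\tau/V-\hat\tau/V_1\to\infty$, repeated use of (3.1) gives $\sqrt n\,b(\hat\tau/V)\to0$. The frequencies $v\le V$ therefore contribute $o(n^{-1/2})$ to the first integral in (A.1).

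On $\{V_*\le v\le V'\}$, with $V'$ finite, we have $\phi=0$. These frequencies contribute at most $b(\hat\tau/V')\|\delta\|_tZ_n=o_p(n^{-1/2})$. So $\hat\mu$ is efficient whenever $\delta^\dagger$ is supported in the union of two such sets. These $\delta$ are dense in the norm $\|\cdot\|_t$, and $\sqrt n\Delta_n$ is bounded, so efficiency extends to all $\delta$.

Conversely, (3.1) is necessary by Theorem 3.1. Suppose that $b(x_0)=0$, and take $f_0\in\mathcal D(1)$. Then $B(x_0)=0$, and Lemma A.4 gives a fixed $\tau_1$ with $P(\hat\tau\le\tau_1)\ge3/4$ for all $n$. Let $\delta(z)=g(z)\cos2\pi\xi_0'z$. For any $\eta>0$ and all large $|\xi_0|$, we have $\phi=0$ and $w_{\tau_1}\le\eta$ on the support of $\delta^\dagger$. Hence $\mu_0=0$ and
$$E[\sqrt n|\hat\mu|1(\hat\tau\le\tau_1)]\le\eta\int|\delta^\dagger|=\eta g(0).$$
It follows that $P(\sqrt n|\hat\mu|\le4\eta g(0))\ge1/2$ for all $n$. Efficiency would give $\sqrt n\hat\mu\xrightarrow{d}N(0,E[\delta^2])$. But $E[\delta^2]\to E[g^2]/2>0$ as $|\xi_0|\to\infty$. For small $\eta$ and large $|\xi_0|$ these statements are incompatible. QED.

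**Proof of Theorem 4.1:** Scale the normal kernel so that $\kappa(v)=\exp(-v^{2/r})$, and put $N=K_L(0)$. By (A.5), $N$ has exact order $[\ln(L+1)]^{r/2}$, and $\int K_L^2/K_L(0)\ge c$. Thus Theorem 2.1 and Lemma A.5 apply with constants independent of $L$. After normalization, the bias profile of $K_L$ is
$$b(x)=(1-e^{-u})^L,\qquad u=(N/x)^{2/r}.$$
The function
$$q(x)=-\frac{xb'(x)}{b(x)}=\frac{2L}r\,\frac u{e^u-1}$$
is increasing in $x$ and is at most $2L/r$. A plateau $[x,x+M]$ with $x>0$ therefore has $q(x)\ln(1+M/x)<\ln2$. This implies $M\le Cx/q(x)$ wherever $q(x)\ge c$.

If $x\ge N$ then $u\le1$ and $q(x)\ge cL$. Choose a constant $x_0$, independent of $L$, such that $u\le\frac12\ln(L+1)$ for $x\ge x_0$. For $x_0\le x\le N$ we then have
$$q(x)\ge(2L/r)e^{-u}\ge c\sqrt L\ge cN\ge cx.$$
A plateau that begins below $x_0$ loses at most $x_0$ of its length when it is cut there. Hence every plateau satisfies
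$$M\le C_1(1+x/L).\tag{A.10}$$

Let $\beta=r/(4L+r)$. Suppose a plateau has $nb(x)^2\ge M>2C_1$. Then $x\ge ML/(2C_1)$ by (A.10). Also $b(x)\le u^L$, which gives $x\le N(n/M)^{r/(4L)}$. Combining these,
$$M\le(2C_1N/L)^{1-\beta}n^\beta\le C(N/L)n^\beta,$$
because $(L/N)^\beta$ is bounded. Thus $\Omega(n)\le C[1+(N/L)n^\beta]$, which proves the upper bound.

For the lower bound take $x=\theta Nn^\beta$ and $M=rx/(4L)$, where $\theta\in(0,1)$ is a small constant. Then
$$\ln[b(x)/b(x+M)]\le(2L/r)(M/x)=1/2<\ln2,$$
so $[x,x+M]$ is a plateau. If $\theta n^\beta<1$, then $(N/L)n^\beta$ is bounded and the first claim of Lemma A.5 suffices. Otherwise $u\le1$, so $b(x)\ge(u/2)^L$ and
$$nb(x)^2\ge(4\theta^{4/r})^{-L}n^\beta,\qquad M(1+x/M)^r\le CL^rn^\beta.$$
For $\theta$ small enough, the first bound exceeds the second for every $L\ge1$. Lemma A.5 gives $\mathcal R_n(K_L)\ge c(N/L)n^\beta$, as required.

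For the stated $L_n$ we have $\beta\ln n=(r/4a)\ln\ln n+o(1)$. Hence $(N/L_n)n^\beta$ has exact order $(\ln n)^{r/(4a)-1}(\ln\ln n)^{1+r/2}$. This is bounded if and only if $a>r/4$. QED.

**Proof of Theorem 4.2:** For $V\ge1$ let $m=\lceil1/\kappa(V)\rceil$. On $\{v\le V\}$ we have $\rho_m\le e^{-1}$, and therefore $\rho_{L+m}\le\rho_L/2$ for every $L$. Also,
$$N(L+m)-N(L)=\int\rho_Lw_m\le V+m\int_V^\infty\kappa\le CV.\tag{A.11}$$
Lemma A.2 gives
$$nQ_n(V)\le4\int\rho_{\hat L}w_m\le CV,$$
and (A.2) gives the first claim.

Along a sequence as in the theorem, $\phi_n$ converges pointwise to a characteristic function $\phi$. Since $\kappa<1$, the argument at (A.9) shows that $\hat L\to\infty$. Since $\kappa>0$, dominated convergence then gives $\int\rho_{\hat L}w_m\to0$. Thus $nQ_n(V)\to0$ for each $V$. Dominated convergence in (A.2) gives $n\Delta_n^2\to0$. QED.

**Proof of Theorem 5.1:** By (3.1) or (A.11), from any $\tau$ the function $\rho_\tau$ can be halved on $\{v\le V\}$, $V\ge1$, while increasing $N$ by at most $CV$. In particular, $Q_n(V)\le CV/n$.

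Fix an integer $m>s/r$. Starting from $\tau=1$, take this halving step $m$ times at each of $V=1,2,\dots,2^k$. We reach a value $\tau_0$ with $N(\tau_0)\le C2^k$ and $\rho_{\tau_0}\le\min\{1,2^{-m(k-j)}\}$ on $A_j$. Since $\sum_j2^{2js/r}\int_{A_j}|\phi|^2<\infty$, dominated convergence gives
$$e_k:=B(\tau_0)+\int_{v>2^k}|\phi|^2=o(2^{-2ks/r}).$$
We can therefore choose $k=k_n$ so that $q_n=2^k/n+e_k=o(n^{-2s/(2s+r)})$.

Lemma A.3 with $\eta=\lambda/2$ gives $N(\hat\tau)=O_p(nq_n)$. By monotonicity in $v$, $w_{\hat\tau}\le\min\{1,N(\hat\tau)/v\}$. For nonrandom $N_1$,
$$E\int\min\{1,N_1/v\}^2|\phi_n-\phi|^2\le2N_1/n.$$
Hence $\int w_{\hat\tau}^2|\phi_n-\phi|^2=O_p(q_n)$. Also,
$$B(\hat\tau)\le2Q_n(2^k)+2\int_{v\le2^k}|\phi_n-\phi|^2+\int_{v>2^k}|\phi|^2=O_p(q_n).$$
The transform of $\hat f-f_0$ is $w_{\hat\tau}(\phi_n-\phi)-\rho_{\hat\tau}\phi$, so the first conclusion follows. If $s\ge r/2$, the linearization error is $o_p(n^{-1/2})$, and Theorem 3.2 or Theorem 4.2 applies to the linear term. QED.
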